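\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Group Synchronization via Lattice Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We recover the corruption levels in group synchronization from cycles of all lengths, without enumerating them. Shi, Wyeth and Lerman proved that the global minimum of a nonconvex quadratic program is exact if the ends of every edge are joined by a clean path of length two and no triangle with a corrupted edge is consistent. For generic outliers, we weaken the first condition to 2-edge-connectivity of the clean graph, which is best possible, and we replace global minimization by a polynomial-time algorithm. This holds for every graph, every placement of the outliers, and every compact Lie group that is not semisimple, such as $SO(2)$, $O(2)$ and $U(d)$. If the ground truth is generic instead, the outliers may be arbitrary, and even consistent with each other. A 2-connected clean graph is then recovered within a list of optimal size. Under uniform corruption, the algorithm attains the sharp threshold $np(1-q)=\log n+\log\log n$. For all compact Lie groups of positive dimension, including $SO(3)$, we prove the same recovery statements in time $n^{O(\log n/\log k)}$ when the clean graph is $k$-connected and $k\ge3$.
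\end{abstract}

\section{Introduction}
In group synchronization (GS), the nodes of a connected graph $G([n],E)$ carry unknown elements $g_i^*$ of a group $\cG$. Each of the $m$ edges carries a measurement $g_{ij}=g_{ji}^{-1}$ of the ratio $g_{ij}^*=g_i^*g_j^{*-1}$. The task is to find the $g_i^*$ up to a common right factor. The case $\cG=SO(2)$ is phase synchronization, and $\cG=SO(3)$ is rotation averaging.

The edges split into an unknown set $E_g$ of good edges and a set $E_b$ of bad edges, or outliers. We call $H=([n],E_g)$ the \emph{clean graph}. Given a bi-invariant metric $d$, the \emph{corruption level} of an edge is
\[
s_{ij}^*=d(g_{ij},g_{ij}^*).
\]
A cycle is \emph{consistent} if the product of the measurements along it is the identity $e$. Without noise, all cycles of $H$ are consistent, and this is the evidence from which $E_g$ must be inferred.

Such evidence can cover every node and every good edge only if $H$ is connected and each of its edges lies on a cycle, that is, if $H$ is 2-edge-connected. We ask whether this condition already permits efficient recovery. The difficulty is that $H$ need not have short cycles. It may be a single Hamiltonian cycle in a complete graph whose other edges are all bad.

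\subsection{Previous Works}
Our starting point is the DESC program of Shi, Wyeth and Lerman \cite{desc}. Their Theorem 2.3 states that each of its global minimizers gives the exact corruption levels under two hypotheses:
\begin{itemize}
\item[(D1)] for every $ij\in E$ there is a node $k$ with $ik,jk\in E_g$;
\item[(D2)] every triangle that contains a bad edge is inconsistent.
\end{itemize}
Their Corollary 2.4 verifies (D2) for independent, absolutely continuous outliers in a compact Lie group. The program is nonconvex, and the theorem does not say how to reach a global minimizer.

Most other guarantees concern the uniform corruption model (UCM). There $G\sim G(n,p)$, each edge is bad independently with probability $q$, good measurements are exact, and bad ones are independent and Haar distributed. Wang and Singer \cite{ws} proved exact recovery by a convex program for $q$ below a constant. DESC is exact when $n/\log n\gtrsim p^{-2}(1-q)^{-2}$. The corresponding bound for ReSync is $p^{-2}(1-q)^{-7}$ \cite{resync}. For LongSync, which uses cycles of a fixed length, it approaches $p^{-1}(1-q)^{-7/3}$ as the length grows \cite{longsync}. All these results need at least $np(1-q)^2\gtrsim1$, the scale at which the spectral method starts to work \cite{singer}. The limit $p^{-1}(1-q)^{-2}$ quoted in \cite{desc,longsync} comes from an analysis of maximum likelihood over finite groups \cite{csg}. In that analysis the dependence on $1-q$ improves as the group grows, so one expects exhaustive search to do better for Lie groups.

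For adversarial outliers, cycle-edge message passing \cite{cemp} and depth descent \cite{depth} assume that corruption is locally in the minority. Cucuringu and Tyagi \cite{ct} use spectral methods to separate several consistent subgraphs in a random model.

Our algorithm follows the lattice approach to subset sum of Lagarias and Odlyzko \cite{lo} and Frieze \cite{frieze}, which has since solved several nearly noiseless inference problems \cite{gkz,zswb,dk}. The closest work is by Connelly, Gortler and Theran \cite{cgt}. They reconstruct random points on a line from unlabeled distances, using lattice reduction and about $m^2$ bits of accuracy to find the cycle space of the graph. The idea of finding cycles as short integer relations, and the union bound that analyzes it, come from their work. All their measurements are inliers. We must isolate an unknown subgraph, allow uncontrolled relations among the other measurements, and handle groups that are nonabelian or disconnected. Integer programs on the cycle space also appear in \cite{cc}, where they resolve the wraparound of angles.

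\subsection{This Work}
We call our method LACE, for lattice-based corruption estimation. Our contributions are as follows.
\begin{itemize}
\item For generic outliers and non-semisimple groups, LACE finds $E_g$ in polynomial time whenever $H$ is 2-edge-connected (Theorem \ref{thm:main}(a)). Condition (D1) implies this connectivity. In a complete graph, we allow all but $n$ of the edges to be bad.
\item If the ground truth is generic, we also drop (D2). For arbitrary outliers and 2-connected $H$, LACE returns at most $m/n$ edge sets, one of which is $E_g$ (Theorem \ref{thm:main}(b)).
\item Under UCM, LACE succeeds when $np(1-q)-\log n-\log\log n\to\infty$ (Corollary \ref{cor:ucm}). This improves the sample complexity from $p^{-2}(1-q)^{-2}$ to $p^{-1}(1-q)^{-1}$.
\item For every compact Lie group of positive dimension, a second algorithm handles both kinds of outliers in time $n^{O(\log n/\log k)}$ when $H$ is $k$-connected and $k\ge3$ (Theorem \ref{thm:general}).
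\item The connectivity conditions, the list size and the UCM threshold are optimal. LACE requires genericity and exponentially small noise, and we show that neither requirement can simply be removed (\S\ref{sec:limits}).
\end{itemize}
The algorithms and their guarantees are in \S\ref{sec:lace}, the lower bounds are in \S\ref{sec:limits}, and \S\ref{sec:conclusion} describes what remains open.

\section{The LACE Framework}\label{sec:lace}
In \S\ref{sec:pre} we state the models and reduce recovery to finding a suitable partition of $E$. In \S\ref{sec:form} we turn clean cycles into integer relations, and in \S\ref{sec:qp} we give the algorithm. Its guarantees and its cost are in \S\ref{sec:theory} and \S\ref{sec:cost}. Semisimple groups are covered in \S\ref{sec:general}.

\subsection{Preliminaries}\label{sec:pre}
Throughout, $\cG$ is a fixed compact Lie group of positive dimension, with identity component $\cG^\circ$ and Haar probability measure $\mu$. Implicit constants may depend on $\cG$. The metric $d$ is a bi-invariant Riemannian distance, scaled so that each component has diameter $1$, and it equals $1$ between components. Graphs are simple, $n\ge3$, and ``$k$-connected'' refers to node connectivity. We write $\T=\R/\Z$, and $\|a\|_\T$ is the distance from $a$ to the nearest integer.

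The graph and the partition $E=E_g\cup E_b$ are fixed and arbitrary. Good edges satisfy $s_{ij}^*\le\eta$ for a known $\eta\ge0$, and this noise may depend on everything else. The setting of \cite{desc} is $\eta=0$. We use one of two assumptions, where $\kappa\ge1$ and densities are taken with respect to $\mu$.
\begin{itemize}
\item[(GO)] \emph{Generic outliers.} For each $ij\in E_b$, given the ground truth and the other bad measurements, $g_{ij}$ has a density bounded by $\kappa$.
\item[(GT)] \emph{Generic truth.} For each node $v$, given the bad measurements and $\{g_u^*\}_{u\ne v}$, the element $g_v^*$ has a density bounded by $\kappa$.
\end{itemize}
Assumption (GT) includes a smoothed model in the sense of \cite{st}. An adversary chooses the graph, the bad edges, their values and a nominal ground truth. Each nominal element is then moved independently and uniformly within a ball of radius $\sigma$, and the good edges measure the result. Here $\kappa=O(\sigma^{-\dim\cG})$.

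We call a partition of $E$ into classes \emph{valid} if
\begin{itemize}
\item[(V1)] each class is contained in $E_g$ or in $E_b$, and
\item[(V2)] each cycle of $H$ is contained in one class.
\end{itemize}
It is \emph{strongly valid} if, in addition, each bad edge forms a class by itself.

Suppose that $F\subseteq E$ connects all nodes. Choose a spanning tree of $F$ by a fixed rule, solve $\hat g_i\hat g_j^{-1}=g_{ij}$ on this tree, and put $\hat s^F_{ij}=d(g_{ij},\hat g_i\hat g_j^{-1})$ for $ij\in E$. We call $F$ a \emph{candidate} if $([n],F)$ is 2-connected and $\hat s_{ij}^F\le n\eta$ on $F$. A \emph{rival} is a candidate that is contained in $E_b$ and has at least $|E_g|$ edges. When $\eta=0$, a rival is a second solution, supported only by outliers and at least as well supported as the true one.

\begin{proposition}\label{prop:valid}
If $H$ is connected, then $|\hat s^{E_g}_{ij}-s_{ij}^*|\le(n-1)\eta$ for all $ij\in E$. Moreover:
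\begin{itemize}
\item[(a)] If $H$ is 2-edge-connected, then in a strongly valid partition $E_g$ is the union of the classes with more than one edge.
\item[(b)] If $H$ is 2-connected, then at most $m/n$ classes of a valid partition are candidates, and $E_g$ is one of them. It is the unique largest one if there is no rival.
\end{itemize}
\end{proposition}
\begin{proof}
Bi-invariance gives $d(ab,a'b')\le d(a,a')+d(b,b')$. Applying this along a path in a spanning tree of $H$ yields $d(\hat g_i\hat g_j^{-1},g_i^*g_j^{*-1})\le(n-1)\eta$ for all $i,j$. The first claim follows.

In (a), every good edge lies on a cycle of $H$, so its class has more than one edge. In (b), any two good edges lie on a common cycle of $H$, so $E_g$ is a class. It is a candidate by the first claim. The classes are disjoint, a candidate has at least $n$ edges, and all other classes lie in $E_b$.
\end{proof}
The proof also shows that $E_g$ determines the group elements, up to a common right factor, with error at most $(n-1)\eta$.

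\subsection{General Formulation and Motivation}\label{sec:form}
Until \S\ref{sec:general}, we assume that $\cG$ is \emph{not semisimple}: the center of its Lie algebra has dimension $r\ge1$. We use this to attach additive phases to the measurements.

\begin{lemma}\label{lem:phase}
There are a homomorphism $\rho:\cG\to GL_r(\Z)$, trivial on $\cG^\circ$, and a smooth map $\theta:\cG\to\T^r$ such that
\begin{equation}\label{eq:cocycle}
\theta(gh)=\theta(g)+\rho(g)\theta(h).
\end{equation}
Moreover, if $w\in\Z^r\setminus\{0\}$ and $g$ is uniform on a component of $\cG$, then $\ip{w}{\theta(g)}$ is uniform on $\T$.
\end{lemma}
For $SO(2)$, take $\rho=1$ and let $2\pi\theta$ be the rotation angle. For $U(d)$, take $\rho=1$ and $2\pi\theta=\arg\det$. For $O(2)$, take $\rho=\det$ and let $2\pi\theta$ be the angle of the first column.
\begin{proof}
We use the classical transfer construction. The commutator subgroup $K$ of $\cG^\circ$ is closed and normal in $\cG$, and $\cG^\circ/K\cong\T^r$. It suffices to define the maps on $\cG/K$. Let $\rho(a)$ be conjugation by $a$ on this torus. Let $\bar a$ be the image of $a$ in the finite group $\Gamma=\cG/\cG^\circ$, and choose a representative $\sigma(\gamma)\in\cG/K$ of each $\gamma\in\Gamma$. Writing the torus additively, set
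\[
\theta(a)=\sum_{\gamma\in\Gamma}a\,\sigma(\gamma)\,\sigma(\bar a\gamma)^{-1}.
\]
Summing the identity
\[
ab\,\sigma(\gamma)\sigma(\bar a\bar b\gamma)^{-1}
=a\big[b\,\sigma(\gamma)\sigma(\bar b\gamma)^{-1}\big]a^{-1}\cdot\big[a\,\sigma(\bar b\gamma)\sigma(\bar a\bar b\gamma)^{-1}\big]
\]
over $\gamma$ gives \eqref{eq:cocycle}. On the torus, $\theta$ is multiplication by $|\Gamma|$. Hence $\theta:\cG^\circ\to\T^r$ is a surjective homomorphism, and it maps Haar measure to Haar measure. The last claim follows because $\theta(gh)=\theta(g)+\theta(h)$ for $g\in\cG^\circ$.
\end{proof}

Fix an integer $c\ge1$ such that every row of every $\rho(g)$ has $\ell_1$ norm at most $c$, and every coordinate of $\theta$ is $c$-Lipschitz. Orient the edges arbitrarily and put $N=rm$. A vector $x\in\R^N$ has a block $x_{ij}\in\R^r$ for each edge. We write $x=x^g+x^b$ for its parts on $E_g$ and $E_b$. Define an integer matrix $D$ by
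\[
(Dx)_v=\sum_{vj\in E}x_{vj}-\sum_{iv\in E}\rho(g_{iv})^\top x_{iv},\qquad v\in[n],
\]
where the sums run over outgoing and incoming edges, respectively. We assume $\eta<1$, so that $\rho(g_{ij})=\rho(g_{ij}^*)$ on good edges.

Let $y_{ij}=\theta(g_{ij}^*)$ on $E_g$ and $y_{ij}=\theta(g_{ij})$ on $E_b$. Neither $D$ nor $y$ depends on the noise. By \eqref{eq:cocycle}, $\theta(g_{ij}^*)=\theta(g_i^*)-\rho(g_{ij}^*)\theta(g_j^*)$. Thus for $x\in\Z^N$,
\begin{equation}\label{eq:key}
\ip{x}{y}\equiv\sum_{v\in[n]}\ip{(Dx^g)_v}{\theta(g_v^*)}+\sum_{ij\in E_b}\ip{x_{ij}}{\theta(g_{ij})}\pmod 1.
\end{equation}
In particular, $\ip xy\equiv0$ for every integer vector in the \emph{clean cycle space}
\[
Z=\{x\in\R^N:\ x^b=0,\ Dx=0\}.
\]

\begin{proposition}\label{prop:Z}
The space $Z$ is spanned by integer vectors of $\ell_1$ norm at most $cn$. For each cycle $C$ of $H$, some vector in $Z$ has nonzero blocks exactly on $C$, and no nonzero vector in $Z$ is supported on a proper subset of $C$.
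\end{proposition}
\begin{proof}
Let $P_i=\rho(g_i^*)$. For $x$ supported on $E_g$, put $f_{ij}=P_i^\top x_{ij}$. Since $\rho(g_{iv})=P_iP_v^{-1}$ on good edges,
\[
P_v^\top(Dx)_v=\sum_{vj\in E_g}f_{vj}-\sum_{iv\in E_g}f_{iv}.
\]
Hence $x\in Z$ exactly when $f$ is an $\R^r$-valued circulation on $H$, and $x$ and $f$ have the same support. Circulations are spanned by those that send one coordinate vector around one cycle. For these, each nonzero $x_{ij}$ is a row of $P_i^{-1}$ up to sign, so $x$ is integral and $\|x\|_1\le cn$. A proper subset of a cycle is a forest, and it supports no nonzero circulation.
\end{proof}

We will not try to find individual cycles. It will be enough to find a subspace that contains $Z$ and does not couple good edges to bad ones.

\subsection{LACE as an Integer Quadratic Program}\label{sec:qp}
Let $M=2^B$ for a precision parameter $B$. Round the observed phases to a vector $t\in\{0,\dots,M\}^N$, so that each coordinate of $t/M$ is within $1/M$ of the corresponding coordinate of $(\theta(g_{ij}))_{ij\in E}$, modulo $1$. If $\eta\le1/(cM)$, we may represent $y$ by a real vector with
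\begin{equation}\label{eq:round}
\|t-My\|_\infty\le2.
\end{equation}
For $(x,z)\in\Z^N\times\Z$, consider the positive definite quadratic form
\[
\|x\|^2+M^2\|Dx\|^2+(\ip tx-Mz)^2=\|\Phi(x,z)\|^2,\qquad
\Phi(x,z)=\big(x,\ MDx,\ \ip tx-Mz\big).
\]
Its small values correspond to short vectors in the lattice $\Lambda=\Phi(\Z^{N+1})$.

We use the following result of Lenstra, Lenstra and Lov\'asz \cite[(1.7) and (1.26)]{lll}. Given a basis of an integer lattice, one can compute in polynomial time a \emph{reduced} basis $b_1,b_2,\dots$, whose Gram--Schmidt vectors $b_i^\perp$ satisfy
\begin{equation}\label{eq:lll}
\|b_j\|^2\le2^{i-1}\|b_i^\perp\|^2\qquad\text{for }j\le i.
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (LACE).}
\begin{enumerate}
\item Compute a reduced basis $b_1,\dots,b_{N+1}$ of $\Lambda$.
\item Let $\ell$ be the largest index with $\|b_\ell^\perp\|\le3cn$, or $0$ if there is none. Let $Y\subseteq\R^N$ be the span of the $x$-parts of $b_1,\dots,b_\ell$.
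\item Compute the orthogonal projector $\Pi$ onto $Y$. Link two edges if the corresponding $r\times r$ block of $\Pi$ is nonzero. Partition $E$ into the connected components of this relation.
\item Output the union of the classes with more than one edge under (GO), or the classes that are candidates under (GT).
\end{enumerate}
The cutoff in Step 2 is standard in polynomial factorization \cite{vh}. The use of a projector in Step 3 is familiar from motion segmentation \cite{ck}.

\subsection{Theory for the LACE Framework}\label{sec:theory}
We first give a deterministic guarantee. Put
\[
R=3cn\,2^{N/2},\qquad \gamma=3NR/M.
\]
A \emph{near relation} is a vector $x\in\Z^N$ with $\|x\|\le R$, $Dx=0$ and $\|\ip xy\|_\T\le\gamma$.

\begin{theorem}\label{thm:det}
Let $M>R$ and $\eta\le1/(cM)$. If every near relation satisfies $Dx^g=0$, then the partition computed by LACE is valid. If every near relation satisfies $x^b=0$, then it is strongly valid.
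\end{theorem}
\begin{proof}
We first show that $Z\subseteq Y$. Let $x$ be one of the spanning vectors in Proposition \ref{prop:Z}. Then $z=\ip xy$ is an integer by \eqref{eq:key}, and \eqref{eq:round} gives $\|\Phi(x,z)\|\le3\|x\|_1\le3cn$. Expand $\Phi(x,z)$ in the reduced basis, and let $i$ be the last index with a nonzero coefficient. That coefficient is an integer, so $\|b_i^\perp\|\le\|\Phi(x,z)\|\le 3cn$. Hence $i\le\ell$ and $x\in Y$.

Next, $Y$ is spanned by near relations. Let $j\le\ell$ and write $b_j=\Phi(x,z)$. By \eqref{eq:lll}, $\|b_j\|\le2^{N/2}\|b_\ell^\perp\|\le R$. Thus $\|x\|\le R$. Also $Dx=0$, because $Dx$ is integral and $M>R$. Finally,
\[
|\ip xy-z|\le\frac{|\ip tx-Mz|+2\|x\|_1}{M}\le\frac{(1+2\sqrt N)R}{M}\le\gamma.
\]

Under either hypothesis, it follows that each $x\in Y$ has $x^g\in Z$. Since $Z\subseteq Y$, we also have $x^b\in Y$. Therefore
\begin{equation}\label{eq:split}
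Y=Z\oplus Y_b
\end{equation}
for a subspace $Y_b$ supported on $E_b$. The projector $\Pi$ thus has no nonzero block between a good edge and a bad one, which proves (V1).

Let a class $F$ meet a cycle $C$ of $H$. Choose $x\in Z$ with support $C$. By the definition of the classes, $\Pi$ commutes with the coordinate projection onto $F$, so the restriction of $x$ to $F$ lies in $Y$. This restriction is nonzero and is supported on $C\cap F\subseteq E_g$. By \eqref{eq:split} it lies in $Z$, and Proposition \ref{prop:Z} gives $C\subseteq F$. This proves (V2).

Under the second hypothesis $Y_b=\{0\}$, so no bad edge is linked to another edge.
\end{proof}

The first hypothesis places no restriction on $Y_b$. The outliers may therefore satisfy exact or approximate relations among themselves at every scale. We now state our main result.

\begin{theorem}\label{thm:main}
Let $\cG$ be a compact Lie group that is not semisimple, and let $0<\delta<1$. Let $B$ be the least integer with
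\begin{equation}\label{eq:B}
2^B\ge 2nN\kappa\,(3R)^{N+1}/\delta,
\end{equation}
so that $B=O(m^2+\log(\kappa/\delta))$, and assume $\eta\le2^{-B}/c$. Then LACE runs in time polynomial in $m$ and $\log(\kappa/\delta)$, and each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Under (GO), if $H$ is 2-edge-connected, then the output is $E_g$.
\item[(b)] Under (GT), if $H$ is 2-connected, then the output is a list of at most $m/n$ edge sets that includes $E_g$. If there is no rival, then $E_g$ is the unique largest member.
\end{itemize}
The set $E_g$ yields all corruption levels with error at most $(n-1)\eta$, and hence exactly when $\eta=0$.
\end{theorem}
\begin{proof}
Fix $x\in\Z^N$ with $\|x\|\le R$. There are at most $(3R)^N$ such vectors.

Assume (GO), and suppose that $x_{ij}\ne0$ for some bad edge $ij$. Condition on the ground truth and the other bad measurements. By \eqref{eq:key}, $\ip xy$ equals $\ip{x_{ij}}{\theta(g_{ij})}$ plus a constant. By Lemma \ref{lem:phase}, the values of $g_{ij}$ for which $\|\ip xy\|_\T\le\gamma$ have Haar measure at most $2\gamma$. Hence $x$ is a near relation with probability at most $2\kappa\gamma$.

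Now assume (GT). Fix a node $v$, and condition on the bad measurements and on $\{g_u^*\}_{u\ne v}$. The vector $Dx^g$ then depends only on the component of $\cG$ that contains $g_v^*$. On a component where $w=(Dx^g)_v$ is nonzero, \eqref{eq:key} shows that $\ip xy$ equals $\ip w{\theta(g_v^*)}$ plus a constant. Applying Lemma \ref{lem:phase} on each such component gives
\[
\Pr\big((Dx^g)_v\ne0\ \text{ and }\ \|\ip xy\|_\T\le\gamma\big)\le2\kappa\gamma.
\]
Summing over $v$, the probability that $x$ is a near relation with $Dx^g\ne0$ is at most $2n\kappa\gamma$.

In both cases, the relevant hypothesis of Theorem \ref{thm:det} fails with probability at most
\begin{equation}\label{eq:fail}
2n\kappa\gamma(3R)^N=2nN\kappa(3R)^{N+1}2^{-B}\le\delta.
\end{equation}
This event involves only $D$ and $y$, so the conclusion holds for all admissible noise at once. Since \eqref{eq:B} implies $M>R$, Theorem \ref{thm:det} and Proposition \ref{prop:valid} give (a), (b) and the error bound. The running time is verified in \S\ref{sec:cost}.
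\end{proof}

The following corollary needs no bound on the density. For our groups, its hypotheses are weaker than those of \cite[Corollary 2.4]{desc}, since (D1) makes $H$ connected and puts every good edge in a clean triangle.

\begin{corollary}
Let $\cG$ be as in Theorem \ref{thm:main}, let $\eta=0$, and let $H$ be 2-edge-connected. Fix the ground truth, and suppose that the joint law of the bad measurements is absolutely continuous. With probability $1$, LACE with the output rule for (GO) returns $E_g$ for all sufficiently large $B$.
\end{corollary}
\begin{proof}
For independent Haar outliers, the failure bound in \eqref{eq:fail} holds with $\kappa=1$ and is summable over $B$. By the Borel--Cantelli lemma, the outlier values for which the hypothesis of Theorem \ref{thm:det} fails infinitely often form a Haar null set. This set is null for every absolutely continuous law.
\end{proof}

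\begin{corollary}\label{cor:ucm}
Let $\cG$ be as in Theorem \ref{thm:main}, and consider UCM with
\[
np(1-q)=\log n+\log\log n+\lambda_n,\qquad \lambda_n\to\lambda\in(-\infty,\infty].
\]
Then LACE recovers $E_g$, and hence all corruption levels, in polynomial time with probability at least $\exp(-\exp(-\lambda))-o(1)$.
\end{corollary}
\begin{proof}
The clean graph has law $G(n,p(1-q))$. By the theorem of Erd\H{o}s and R\'enyi \cite{er,bollobas}, the probabilities that it is 2-connected and that its minimum degree is at least $2$ both tend to $\exp(-\exp(-\lambda))$. Given $E_g$ and $E_b$, assumption (GO) holds with $\kappa=1$. Apply Theorem \ref{thm:main} with $\delta=1/n$.
\end{proof}
On a complete graph, the required fraction of good edges thus drops from order $\sqrt{\log n/n}$ in \cite{desc} to $(1+o(1))\log n/n$.

\subsection{Computational Complexity of LACE}\label{sec:cost}
Steps 1--3 use only the integer data $D$ and $t$. For $SO(2)$, $O(2)$ and $U(d)$, these are obtained from $B+O(1)$ bits of each matrix entry. The lattice has rank $rm+1$ and a basis with entries of $O(B)$ bits, so its reduction takes a number of bit operations polynomial in $m$ and $B$. The same holds for Steps 2 and 3, which use exact rational linear algebra. Step 4 and the estimates $\hat s^F$ need connectivity tests, together with $O(m)$ group operations and distance evaluations for each edge set considered. The cost depends on $\kappa$ only through $\log\kappa$. In the smoothed model it therefore remains polynomial when $\sigma$ is exponentially small.

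\subsection{A Solution for Rotation Averaging and General Groups}\label{sec:general}
Semisimple groups such as $SO(3)$ have no phases as in Lemma \ref{lem:phase}. For a general $\cG$, we build a valid partition by merging classes.

Consider a partition of a set of edges into connected classes. A \emph{ring} of length $\ell\ge2$ consists of distinct classes $F_1,\dots,F_\ell$ and distinct nodes $v_1,\dots,v_\ell$ such that $v_a$ and $v_{a+1}$ are nodes of $F_a$, with indices modulo $\ell$. Choose a spanning tree of each class by a rule that depends only on its edge set. Let $g^F_{uv}$ be the product of the measurements along the path from $u$ to $v$ in the tree of $F$.

\medskip\noindent\textbf{Algorithm 2 (ring merging with parameter $L$).} Start with the partition of $E$ into single edges. In each round, accept every ring of length $\ell\le L$ that satisfies
\begin{equation}\label{eq:test}
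d\big(g^{F_1}_{v_1v_2}g^{F_2}_{v_2v_3}\cdots g^{F_\ell}_{v_\ell v_1},\,e\big)\le Ln\eta.
\end{equation}
Merge the classes of each accepted ring, taking the transitive closure. When a round accepts no ring, stop and apply Step 4 of Algorithm 1.

\medskip
The classes remain connected. There are at most $m$ rounds, each with at most $2(nm)^L$ rings, so the algorithm uses $n^{O(L)}$ elementary steps, group operations and distance evaluations. The next lemma shows that short rings suffice.

\begin{lemma}\label{lem:ring}
Let $H$ be $k$-connected with $k\ge3$. Every partition of $E_g$ into at least two connected classes has a ring of length at most $L_k=5\lceil8\log n/\log k\rceil$.
\end{lemma}
\begin{proof}
Call a node a \emph{joint} if it belongs to at least two classes. Let $I$ be the bipartite incidence graph of classes and joints. It has at most $n^2$ vertices, and its cycles with $2\ell$ edges are the rings of length $\ell$. We may assume that no two classes share two nodes, since otherwise there is a ring of length $2$.

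If a class has fewer than $k$ joints, then all its nodes are joints. Indeed, its joints separate its other nodes from the nodes outside it. If it had a node that is not a joint, $k$-connectivity would force it to contain all $n$ nodes. It would then share two nodes with any other class. In particular, $I$ has minimum degree at least $2$.

Put $\tau=\max(3,\lceil\sqrt k\rceil)$. Then $k^{1/4}\le\tau-1<k$ and $(\tau-1)(\tau-2)<k$. Call a vertex of $I$ \emph{heavy} if its degree is at least $\tau$. Suppose that neither a joint $v$ nor any class containing it is heavy. Then $v$ lies in at most $\tau-1$ classes, each with at most $\tau-1$ nodes. Its degree in $H$ is at most $(\tau-1)(\tau-2)<k$, a contradiction. Thus every vertex of $I$ is within distance $2$ of a heavy vertex.

Breadth-first search from all heavy vertices covers $I$ by disjoint trees of depth at most $2$ with heavy roots. Contract the tree edges, keeping loops and parallel edges. A tree $T$ becomes a vertex of degree
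\[
\sum_{u\in T}\deg_I(u)-2(|T|-1)\ge\tau.
\]
Let $h=\lceil8\log n/\log k\rceil$. From any vertex of the contracted graph there are at least $\tau(\tau-1)^{h-1}>n^2$ nonbacktracking walks of length $h$. Two of them have the same endpoint, so this graph has a cycle with at most $2h$ edges, possibly a loop or a parallel pair. Inserting a path of at most $4$ edges in each tree that it visits gives a cycle of $I$ with at most $10h$ edges. This is a ring of length at most $5h$.
\end{proof}

Let $c'$ be a constant such that every ball of radius $s\ge0$ in $\cG$ has Haar measure at most $c's$.

\begin{theorem}\label{thm:general}
Let $\cG$ be any compact Lie group of positive dimension. Suppose either that $L=n$, or that $H$ is $k$-connected with $k\ge3$ and $L=L_k$. If
\[
\eta\le\frac{\delta}{4c'\kappa L(nm)^{L+1}},
\]
then statements (a) and (b) of Theorem \ref{thm:main} hold for Algorithm 2, each with probability at least $1-\delta$.
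\end{theorem}
\begin{proof}
We compare the algorithm with an ideal run that knows $E_g$. The ideal run accepts every ring of good classes of length at most $L$. Under (GO), it \emph{forbids} all other rings. Under (GT), it forbids the rings with both good and bad classes, and it applies \eqref{eq:test} to rings of bad classes. Its partitions satisfy (V1). Under (GO) they are deterministic and keep all bad edges as singletons. Under (GT) they depend only on the bad measurements.

A good class $F$ satisfies $d(g^F_{uv},g_u^*g_v^{*-1})\le n\eta$, so every ring of good classes of length at most $L$ passes \eqref{eq:test}. The two runs therefore coincide unless some forbidden ring of the ideal run passes \eqref{eq:test}.

Fix a forbidden ring. Let $\omega$ be its product, with each good factor $g^F_{uv}$ replaced by $g_u^*g_v^{*-1}$. If the ring passes the test, then $d(\omega,e)\le2Ln\eta$. Under (GO), some bad measurement occurs exactly once in $\omega$. Under (GT), some node $v_a$ lies between a good class and a bad class of the ring. Since the nodes of a ring are distinct, $g_{v_a}^*$ occurs exactly once in $\omega$.

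In either case $\omega=\alpha g^{\pm1}\beta$, where the conditioning in the model fixes $\alpha$ and $\beta$ and leaves $g$ with density at most $\kappa$. The ring thus passes with probability at most $2c'\kappa Ln\eta$. There are at most $2m(nm)^L$ forbidden rings, so the runs coincide with probability at least $1-\delta$.

It remains to check (V2) for the ideal run, which ends with no ring of good classes of length at most $L$. If $L=L_k$, Lemma \ref{lem:ring} shows that $E_g$ is a single class. If $L=n$, there is no ring of good classes at all. Suppose that a cycle of $H$ changes class at a node $v$. The rest of this cycle connects the two classes by a walk in the incidence graph that avoids $v$. The incidence graph then has a cycle through $v$, which is a ring, a contradiction. Proposition \ref{prop:valid} completes the proof.
\end{proof}

For $SO(3)$, a 3-connected clean graph is thus recovered in quasi-polynomial time. If $k\ge n^\varepsilon$ for a fixed $\varepsilon>0$, the time is polynomial, and noise of size $\delta\kappa^{-1}n^{-O(1/\varepsilon)}$ is allowed. Under (GT), this permits arbitrary outliers on all but an $O(n^{\varepsilon-1})$ fraction of the edges of a complete graph.

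\section{Optimality of the Guarantees}\label{sec:limits}
In this section $\cG$ is connected. We begin with the connectivity condition and the UCM threshold. An estimator \emph{succeeds} if it outputs all corruption levels exactly.

\begin{proposition}\label{prop:lower}
Let $\eta=0$, and let the ground truth and the bad measurements be independent and Haar distributed.
\begin{itemize}
\item[(a)] Consider a cut of $G$ with $w\ge1$ edges. If none of them is good, every estimator succeeds with probability $0$. If exactly one is good, every estimator succeeds with probability at most $1/w$ for some position of that edge in the cut.
\item[(b)] Under UCM, every estimator succeeds with probability at most
\[
\Pr(H\text{ has minimum degree at least }2)+\frac{2}{(n-1)pq}.
\]
\end{itemize}
\end{proposition}
Thus 2-edge-connectivity cannot be weakened, except at bridges of $G$ itself, which no cycle can test. When $npq\to\infty$, the limiting success probability in Corollary \ref{cor:ucm} is optimal among all estimators.
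\begin{proof}
(a) Multiply the ground truth on one side of the cut, on the right, by an independent Haar element $h$. This preserves its law and all ratios within each side.

If no good edge crosses the cut, the data do not depend on $h$. Given the data, the level of a crossing edge then has the law of $d(h,e)$. This law has no atoms, since a Riemannian distance function has unit gradient almost everywhere.

If one good edge crosses, then the $w$ crossing measurements are independent and Haar, and independent of the other measurements. The law of the data is therefore the same for all $w$ positions of the good edge. Exact levels reveal this position, because bad edges have positive levels almost surely. Hence the $w$ success probabilities sum to at most $1$.

(b) Let $S$ be the event of success, let $W$ be the set of nodes of degree at most $1$ in $H$, and let $b_v$ be the number of bad edges at $v$. Condition on the data, on $H-v$, and on $\deg_H(v)$. If $v\in W$, the argument in (a), applied to the cut around $v$, bounds the conditional probability of $S$ by $1/(1+b_v)$.

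Let $a_v$ be one plus the number of nodes of degree at most $1$ in $H-v$. The conditioning fixes $a_v$, and $|W|\le a_v\le2|W|$ when $v\in W$. With terms for $v\notin W$ read as zero, we obtain
\[
\Pr(S,\,W\ne\emptyset)
\le\sum_v\mathbb E\,\frac{2\cdot\mathbf 1_S\mathbf 1_{v\in W}}{a_v}
\le\sum_v\mathbb E\,\frac{2\cdot\mathbf 1_{v\in W}}{a_v(1+b_v)}
\le\sum_v\mathbb E\,\frac{2\cdot\mathbf 1_{v\in W}}{|W|(1+b_v)}.
\]
Given $H$ with $v\in W$, the variable $b_v$ is binomial, with at least $n-2$ trials and success probability at least $pq$. Hence $\mathbb E[(1+b_v)^{-1}\mid H]\le1/((n-1)pq)$, and the claim follows.
\end{proof}

Under (GT), the list size cannot be reduced, and edge connectivity cannot replace node connectivity.

\begin{proposition}
There are random instances that satisfy (GT) with $\kappa=1$ and $\eta=0$ for each value of $E_g$, on which any list of $\ell$ edge sets computed from the data contains $E_g$ with probability at most
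\begin{itemize}
\item[(a)] $\ell n/m$, with $H$ 2-connected, for every odd $n$;
\item[(b)] $\ell\,2^{-(n-1)/4}$, with $H$ 2-edge-connected, for every $n\equiv1\pmod4$.
\end{itemize}
\end{proposition}
\begin{proof}
For odd $n$, the graph $K_n$ decomposes into $(n-1)/2=m/n$ Hamiltonian cycles. Choose one at random to be $E_g$, and take the ground truth to be Haar. On each other cycle, report the ratios of a fresh independent Haar assignment. The law of the data does not depend on the choice, which proves (a).

For (b), glue $(n-1)/4$ copies of $K_5$ at one node, and apply this construction with an independent choice in each copy. For all $2^{(n-1)/4}$ choices, the 5-cycles of the decomposition carry independent, uniformly distributed consistent measurements.
\end{proof}

Theorem \ref{thm:main} allows noise of size $2^{-O(m^2)}$. Under its connectivity condition, no method tolerates noise of size $2^{-n}$.

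\begin{proposition}
Let $\cG=SO(2)$ and $G=K_n$, and let $E_g$ be a uniformly random Hamiltonian cycle. Let the ground truth and the bad measurements be independent and Haar. Perturb one good measurement uniformly within distance $\eta=2^{-n}$. Then every estimator has $\max_{ij}|\hat s_{ij}-s_{ij}^*|>0.01$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
A ball of radius $s\le1$ in $SO(2)$ has measure $s$. Given $E_g$, the data have law $\mu^{E}$ conditioned on the product around $E_g$ being within $\eta$ of $e$. Their density is therefore at most $2^n$.

Let $F=\{ij:\hat s_{ij}\le0.02\}$. If $n\ge7$ and the error is at most $0.01$, then $E_g\subseteq F\subseteq\{ij:s_{ij}^*\le0.03\}$. The last set has at most $n^2/20$ edges with probability $1-o(1)$. A set of this size contains at most $(n^2/20)^n/n!$ of the $n!/(2n)$ Hamiltonian cycles. Comparing with $\mu^E$ and using $n!\ge(n/3)^n$ gives
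\[
\Pr\big(E_g\subseteq F,\ |F|\le n^2/20\big)\le2^n\,\frac{(n^2/20)^n}{n!}\cdot\frac{2n}{n!}\le2n\,(0.9)^n.\qedhere
\]
\end{proof}

Finally, one might hope to replace genericity by the direct extension of (D2) to all cycles. This is not enough for an efficient algorithm.

\begin{proposition}
Consider $SO(2)=\T$ with rational measurements and $\eta=0$. Suppose that $H$ is a Hamiltonian cycle and that every cycle with a bad edge is inconsistent. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $E_g$ with probability at least $1/2$ on all such inputs.
\end{proposition}
\begin{proof}
By the Valiant--Vazirani theorem \cite{vv} and a parsimonious reduction from SAT, an efficient algorithm for subset sum instances with exactly one solution implies $\mathrm{NP}=\mathrm{RP}$. Take such an instance, with positive integers $a_1,\dots,a_k$ and positive target $T$. Put $S=T+\sum_ia_i$ and $W_i=3^iS$.

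Use nodes $v_0,\dots,v_k$ and $u_i,w_i$ for $1\le i\le k$. The $i$th gadget has the oriented edges $v_{i-1}u_i$, $u_iw_i$ and $w_iv_i$ with label $0$, the edge $u_iv_i$ with label $W_i$, and the edge $v_{i-1}w_i$ with label $a_i-W_i$. Add the edge $v_kv_0$ with label $-T$. The measurements are the labels divided by $3^{k+2}S$. All cycle sums are smaller than this denominator in absolute value, so a cycle is consistent exactly when its signed labels sum to zero.

The three cycles inside gadget $i$ have sums $W_i$, $W_i-a_i$ and $2W_i-a_i$ up to sign, and none of these is zero. Every other cycle uses $v_kv_0$ and crosses all gadgets. The two crossings of gadget $i$ that visit both $u_i$ and $w_i$ have sums $0$ and $a_i$. The other two have sums $W_i$ and $a_i-W_i$.

A nontrivial combination of the $W_i$ with coefficients in $\{0,\pm1\}$ is a nonzero multiple of $3S$, while the remaining terms total at most $S$ in absolute value. The consistent cycles are therefore Hamiltonian, and they correspond bijectively to the solutions of the subset sum instance. The unique consistent cycle defines a ground truth and a set $E_g$ with the required properties. Finding $E_g$ solves the instance.
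\end{proof}

\section{Conclusion}\label{sec:conclusion}
For compact Lie groups that are not semisimple, generic outliers can be removed in polynomial time under the weakest possible connectivity condition. This replaces both the clean triangles and the global minimization in the theorem of \cite{desc}, and it attains the sharp threshold under UCM. When the ground truth is generic, the same algorithm handles arbitrary outliers with a list of optimal size.

The results have two main limitations. First, we do not obtain polynomial time under minimal connectivity for $SO(3)$ or other semisimple groups. Our bound for them is $n^{O(n)}$ at connectivity $2$, quasi-polynomial at connectivity $3$, and polynomial at connectivity $n^\varepsilon$. Finite groups are not covered. Second, LACE needs very accurate inliers, so its guarantee is of theoretical interest, and we report no experiments. It remains open to close the gap between the $O(m^2)$ bits of accuracy that it uses and the $\Omega(n)$ bits that are necessary.

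\begin{thebibliography}{99}
\bibitem{bollobas} B. Bollob\'as. \emph{Random Graphs}, 2nd ed. Cambridge University Press, 2001.
\bibitem{cc} L. Carlone and A. Censi. From angular manifolds to the integer lattice: guaranteed orientation estimation with application to pose graph optimization. \emph{IEEE Trans. Robotics} 30, 2014.
\bibitem{csg} Y. Chen, C. Suh and A. J. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{cgt} R. Connelly, S. J. Gortler and L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.
\bibitem{ck} J. Costeira and T. Kanade. A multibody factorization method for independently moving objects. \emph{Int. J. Comput. Vision} 29, 1998.
\bibitem{ct} M. Cucuringu and H. Tyagi. An extension of the angular synchronization problem to the heterogeneous setting. arXiv:2012.14932.
\bibitem{dk} I. Diakonikolas and D. M. Kane. Non-Gaussian component analysis via lattice basis reduction. arXiv:2112.09104.
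\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On the strength of connectedness of a random graph. \emph{Acta Math. Acad. Sci. Hungar.} 12, 1961.
\bibitem{frieze} A. M. Frieze. On the Lagarias--Odlyzko algorithm for the subset sum problem. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{gkz} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890.
\bibitem{vh} M. van Hoeij. Factoring polynomials and the knapsack problem. \emph{J. Number Theory} 95, 2002.
\bibitem{lo} J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. \emph{J. ACM} 32, 1985.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, Jr. and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{cemp} G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
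\bibitem{longsync} S. Li, Y. Shi and G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. \emph{CVPR}, 2024. arXiv:2407.04260.
\bibitem{resync} H. Liu, X. Li and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.
\bibitem{depth} T. Maunu and G. Lerman. Depth descent synchronization in $SO(D)$. arXiv:2002.05299.
\bibitem{desc} Y. Shi, C. Wyeth and G. Lerman. Robust group synchronization via quadratic programming. \emph{ICML}, 2022. arXiv:2206.08994.
\bibitem{singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{st} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
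\bibitem{ws} L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. \emph{Information and Inference} 2, 2013.
\bibitem{zswb} I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\end{thebibliography}

\end{document}
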